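# OPTIMAL INDUCED DIMENSION REDUCTION FOR KRYLOV SUBSPACE RECYCLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the residual spaces of an induced dimension reduction (IDR) method with $s$ recycled vectors can shrink in exact arithmetic. For every nonsingular complex $N\times N$ matrix $A$ we construct, from its spectral decomposition, a shadow space and relaxation parameters that make the IDR spaces as small as possible at all levels simultaneously. A short recurrence keeps the residual of any right-hand side in these spaces with one matrix-vector product per level. If the minimal polynomial has degree $N$, each system is solved with $\lceil N/(s+1)\rceil-1$ products, compared with about $(s+1)N/s^2$ for $\mathcal M$stab and $N/s$ for SRIDR. We prove a matching lower bound, for every nonsingular matrix and almost every right-hand side, among all methods that form their iterates from the right-hand side and $s$ stored vectors by linear combinations and products with $A$. The same data give the rank-$s$ update of the identity that, as a preconditioner, minimizes the worst-case termination step of GMRES under low-rank changes of $A$.

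**Key words.** sequence of linear systems, Krylov subspace recycling, short recurrences, IDR, $\mathcal M$stab, invariant factors

**AMS subject classifications.** 65F10, 15A21, 93B55

## 1. Introduction

We are concerned with sequences of linear systems

$$Ax^{(\iota)}=b^{(\iota)},\qquad \iota=1,2,\dots, \tag{1.1}$$

in which $A\in\mathbb C^{N\times N}$ is nonsingular and the right-hand sides arrive one at a time. A recycling method carries $s$ vectors, $1\le s<N$, from one system to the next in order to save matrix-vector products.

Let us first fix the notation. For a matrix or subspace $V$ we write $\mathcal K_j(A;V)$ for the span of $V,AV,\dots,A^{j-1}V$, with $\mathcal K_0=\{0\}$, and we put $a_+=\max\{a,0\}$. A matrix is *nonderogatory* if its minimal polynomial has degree $N$, as is the case when its eigenvalues are distinct. Arithmetic is exact, and the initial guess is zero; otherwise $b$ stands for the initial residual.

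Methods such as GCRO-DR [10] recycle an approximate invariant subspace. The IDR method [15] instead confines the residual to a sequence of shrinking spaces, defined by a shadow matrix $P\in\mathbb C^{N\times s}$ and relaxation parameters $\omega_j$. Miltenberger [6] experimented with reusing its auxiliary vectors. Neuenhofen's SRIDR [7] also reuses the $\omega_j$, and in the generic case it removes $s$ dimensions per product.

Neuenhofen and Greif [9] (see also [8]) introduced $\mathcal M$stab, which chooses new $\omega_j$ freely. Their main result [9, Theorem 2] describes the underlying $\mathcal M$-spaces. These lose $s-1$ dimensions at each of $p$ recycled levels and $s$ dimensions at each later level. When both right-hand sides have grade $N$, the resulting termination bound is $(s+1)N/s^2+O(s)$ products. The best count known to us for an IDR recycling method is the $N/s$ of SRIDR.

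These counts treat $P$ and the $\omega_j$ as generic. We show that choosing them to fit $A$ gives a larger reduction, and we find the largest one possible. For a nonderogatory matrix it is $s+1$ dimensions per product, and for other matrices it can be greater. Theorem 1 gives the exact dimension at every level, with no assumption on $A$ beyond nonsingularity. Theorem 2 shows that no method with $s$ recycled search vectors and products with $A$ does better, even if its coefficients depend arbitrarily on $A$ and $b$. As in $\mathcal M$stab, $P$ is stored in addition to these $s$ vectors.

Several of our tools are classical. The Jordan structures reachable by a perturbation of bounded rank were characterized by Thompson [17] for rank one and by Silva [14] and Zaballa [19] in general. The existence of the modified matrix used below can also be deduced from their work. A factor $s+1$ appears in Farrell's bound [3] on the number of distinct eigenvalues after a rank-$s$ update. Our recurrence combines the reuse of relaxations in SRIDR with the deadbeat observer of control theory. What is new is the optimal sequence of dimensions, its attainment by one sequence of IDR spaces, and the lower bound for coefficients that depend on $b$. The query lower bounds of Dereziński, Epperly, and Meyer [2] concern a different setting, a single system without recycled data.

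The paper proceeds as follows. Section 2 reviews the spaces involved. In section 3 we state and prove the two main theorems. Section 4 shows how to compute recycling data for a nonderogatory matrix with $O(N)$ products, and gives examples. Section 5 treats low-rank changes of the matrix, and section 6 contains concluding remarks.

## 2. Recycling in IDR methods

We start the spaces from $\mathbb C^N$, so that they serve every right-hand side.

**Definition 1** (IDR spaces and $\mathcal M$-spaces). *Let $P\in\mathbb C^{N\times s}$ have rank $s$, let $\mathcal S=\ker P^H$, and let $\omega_1,\omega_2,\dots$ be nonzero. Given a subspace $\mathcal Q$ and an integer $p\ge0$, set $\mathcal G_0=\mathcal M_0=\mathbb C^N$ and*

$$\mathcal G_j=(I-\omega_jA)(\mathcal G_{j-1}\cap\mathcal S),\qquad
\mathcal M_j=\begin{cases}(I-\omega_jA)(\mathcal M_{j-1}\cap\mathcal S)+\mathcal Q,& j\le p,\\ (I-\omega_jA)(\mathcal M_{j-1}\cap\mathcal S),& j>p.\end{cases}$$

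The spaces of [9] start from Krylov subspaces. They are contained in ours when $\mathcal Q$ is spanned by the new initial residual, so upper bounds on our dimensions apply to them.

We recall two standard facts [4, 8, 15]. First, the spaces are nested. Suppose $\mathcal M_j\subset\mathcal M_{j-1}$ and $x\in\mathcal M_j\cap\mathcal S$. Then $x$ and $(I-\omega_jA)x$ lie in $\mathcal M_j$, and hence so does $Ax$. Since also $\mathcal Q\subset\mathcal M_j$ for $j\le p$, we obtain $\mathcal M_{j+1}\subset\mathcal M_j$. The case $\mathcal Q=\{0\}$ covers the $\mathcal G_j$.

Second, with $\Omega_j(z)=\prod_{t\le j}(1-\omega_tz)$,

$$\mathcal G_j=\Omega_j(A)\,\mathcal K_j(A^H;P)^\perp .$$

This follows by induction, because for $x\perp\mathcal K_j(A^H;P)$ the conditions $P^H\Omega_j(A)x=0$ and $P^HA^jx=0$ are equivalent. Thus $\dim\mathcal G_j$ is the dimension of $\mathcal K_j(A^H;P)^\perp+\ker\Omega_j(A)$ minus that of $\ker\Omega_j(A)$. Taking orthogonal complements gives

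$$\dim\mathcal G_j=\operatorname{rank}\Omega_j(A)-\dim\big(\mathcal K_j(A^H;P)\cap\operatorname{range}\Omega_j(A)^H\big). \tag{2.1}$$

In particular, $\dim\mathcal G_j\ge N-sj$ unless some $1/\omega_t$ is an eigenvalue of $A$. Spectral information is therefore necessary for a faster reduction.

The reduction by $s$ in [9, Theorem 2(b)] should be read as a statement about the generic case. Its printed hypothesis, that $\operatorname{range}P$ and $\mathcal M_0$ share no nontrivial invariant subspace, is not sufficient. To see this, let $N\ge6$, let $A$ be real diagonal with distinct entries, and let $y=(1,\dots,1)^T$ be the first initial residual. Take $P=[y,Ay,A^2y]$, $p=1$, and $1/\omega_1,1/\omega_2$ outside the spectrum. The hypothesis holds, but $\dim P^H\mathcal M_1\le2$, so the next level removes at most two dimensions. We do not use that theorem.

## 3. Optimal dimension reduction

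Let $\alpha_1,\alpha_2,\dots$ be the monic invariant factors of $A$, ordered so that $\alpha_{i+1}$ divides $\alpha_i$ and continued by ones. Put $n_i=\deg\alpha_i$. Then $\alpha_1$ is the minimal polynomial and $\sum_i n_i=N$.

**Definition 2** (optimal dimensions). *For $j\ge0$ let*

$$\delta_j=\max\Big\{\sum_{i\ge1}(n_i-j)_+-sj,\ \ \sum_{i>s}(n_i-j)_+\Big\}, \tag{3.1}$$

*and let $d$ be the least $j$ with $\delta_j=0$.*

We have $\delta_j=0$ exactly when $j\ge n_{s+1}$ and $n_1+\dots+n_k-kj\le sj$ for all $k\le s$. Hence

$$d=\max\Big\{n_{s+1},\ \max_{1\le k\le s}\Big\lceil\frac{n_1+\dots+n_k}{s+k}\Big\rceil\Big\}. \tag{3.2}$$

For a nonderogatory matrix, $\delta_j=(N-(s+1)j)_+$ and $d=\lceil N/(s+1)\rceil$.

Given $U,P\in\mathbb C^{N\times s}$, our method starts from $x_0=0$, $r_0=b$ and computes

$$x_j=x_{j-1}+\omega_j\,(r_{j-1}-UP^Hr_{j-1}),\qquad r_j=b-Ax_j . \tag{3.3}$$

Each step takes $O(Ns)$ operations besides its product with $A$, and $x_j$ is available after $j-1$ products. By induction,

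$$r_j=\Omega_j(F)b,\qquad x_j\in\mathcal K_j(A;[b,U]),\qquad\text{where } F=A(I-UP^H). \tag{3.4}$$

**Theorem 1** (optimal dimension reduction). *Let $A$ be nonsingular and $1\le s<N$. There are $U,P\in\mathbb C^{N\times s}$ with $\operatorname{rank}P=s$, and nonzero $\omega_1,\omega_2,\dots$, all depending only on $A$ and $s$, such that the following hold.*

(a) *$\mathcal G_j=\operatorname{range}\Omega_j(F)$ and $\dim\mathcal G_j=\delta_j$ for all $j\ge0$.*

(b) *For every $b$, the recurrence (3.3) gives $r_j\in\mathcal G_j$, and it returns $x_d=A^{-1}b$ after $d-1$ products with $A$.*

(c) *For every $p$ and every $\mathcal Q$, the $\mathcal M$-spaces are nested, $\mathcal G_p+\mathcal Q\subset\mathcal M_p$, and*

$$\dim\mathcal M_j\le\delta_j+\min\{j,p\}\dim\mathcal Q\qquad\text{for all } j\ge0 .$$

For comparison with [9], let $A$ be nonderogatory, $\dim\mathcal Q=1$, and $p\le j\le N/(s+1)$. Part (c) gives $\mathcal M_j$ codimension at least $j(s+1)-p$, in place of $js-p$ in [9, Lemma 2]. At level $p$ this is $ps$ in place of $p(s-1)$. By part (b), the residuals in fact lie in the still smaller spaces $\mathcal G_j$.

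**Theorem 2** (lower bound). *Let $A$ be nonsingular, let $U\in\mathbb C^{N\times s}$ be arbitrary, let $j\ge0$, and let $\mathcal G$ be a subspace with $\dim\mathcal G<\delta_j$. Then*

$$\{\,b\ :\ b-Ax\in\mathcal G\ \text{ for some } x\in\mathcal K_j(A;[b,U])\,\}$$

*has Lebesgue measure zero. In particular:*

(a) *$\dim\mathcal G_j\ge\delta_j$ for every choice of $P$ and of the relaxations.*

(b) *A method that forms its vectors from $b$ and the columns of $U$ by linear combinations and products with $A$ needs at least $d-1$ products to obtain $A^{-1}b$, for almost every $b$.*

The coefficients in (b) may be computed in any way, and $U$ may depend on all earlier systems. Thus (b) covers $\mathcal M$stab. A method that also stores $AU$ can save at most one product, since $\mathcal K_j(A;[b,U,AU])\subset\mathcal K_{j+1}(A;[b,U])$.

### 3.1. The short recurrence

We first show that any finite sequence of IDR spaces can be traversed by (3.3), whether or not it is generic.

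**Lemma 1** (IDR spaces as ranges). *For every $P$ of rank $s$, all nonzero relaxations, and every $h\ge1$, there is $U\in\mathbb C^{N\times s}$ such that $\mathcal G_j=\operatorname{range}\Omega_j(F)$ for $0\le j\le h$.*

*Proof.* The spaces $\mathbb C^s=P^H\mathcal G_0\supset\dots\supset P^H\mathcal G_{h-1}$ are nested. Choose a basis $c_1,\dots,c_s$ of $\mathbb C^s$ such that each of these spaces is spanned by the basis vectors it contains. Let $j(i)$ be the largest $j\le h$ with $c_i\in P^H\mathcal G_{j-1}$, and pick $v_i\in\mathcal G_{j(i)-1}$ with $P^Hv_i=c_i$. Define $U$ by

$$AUc_i=Av_i-v_i/\omega_{j(i)},\qquad i=1,\dots,s .$$

Then $F=A$ on $\mathcal S$, and $Fv_i=v_i/\omega_{j(i)}$. For $1\le j\le h$ we have

$$\mathcal G_{j-1}=(\mathcal G_{j-1}\cap\mathcal S)\oplus\operatorname{span}\{v_i: j(i)\ge j\}.$$

The matrix $I-\omega_jF$ maps the first summand onto $\mathcal G_j$. It annihilates $v_i$ if $j(i)=j$. If $j(i)>j$, it maps $v_i$ to a multiple of $v_i\in\mathcal G_j$. Hence $(I-\omega_jF)\mathcal G_{j-1}=\mathcal G_j$, and the claim follows by induction. □

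### 3.2. The lower bound

A Krylov method may adapt its residual polynomial to $b$. The next lemma limits what this can achieve.

**Lemma 2** (polynomials that depend on the vector). *Let $B$ be a linear map on an $n$-dimensional complex space, with invariant factors $\beta_i$ of degrees $m_1\ge m_2\ge\cdots$. Let $\mathcal H$ be a subspace with $\dim\mathcal H<\sum_i(m_i-j)_+$. Then the vectors $b$ with $\varphi(B)b\in\mathcal H$ for some nonzero polynomial $\varphi$ of degree at most $j$ form a set of measure zero.*

*Proof.* The hypothesis implies $j<m_1$. Make $\varphi$ monic and factor it as $\varphi=gf$, with $g,f$ monic, all roots of $g$ eigenvalues of $B$, and no root of $f$ an eigenvalue. There are finitely many possibilities for $g$ and for $e=\deg f$, so we may fix both.

Let $\mathcal H'=\{y: g(B)y\in\mathcal H\}$. The vectors in question lie in the image of the smooth map $(f,y)\mapsto f(B)^{-1}y$, whose domain is an open subset of $\mathbb C^e\times\mathcal H'$. Now

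$$\dim\ker g(B)=\sum_i\deg\gcd(g,\beta_i)\le\sum_i\min\{\deg g,m_i\}.$$

Since $e+\deg g\le j<m_1$, the number $e$ can be absorbed into the first term of the last sum. We obtain

$$e+\dim\mathcal H'\le\dim\mathcal H+\sum_i\min\{j,m_i\}<\sum_i m_i=n .$$

The image of a smooth map from a space of lower dimension has measure zero. □

We also need one half of the interlacing theorem of Sá [13] and Thompson [16]. We include a short proof.

**Lemma 3** (interlacing). *Let $\mathcal Y=\mathcal K_N(A;U)$ with $U\in\mathbb C^{N\times s}$. Let $\widehat A$ be the map induced by $A$ on $\mathbb C^N/\mathcal Y$, with invariant factors $\widehat\alpha_i$. Then $\alpha_{i+s}$ divides $\widehat\alpha_i$.*

*Proof.* Regard invariant subspaces as $\mathbb C[z]$-modules. For a polynomial $g$, the module $\operatorname{range}g(A)$ has invariant factors $\alpha_i/\gcd(\alpha_i,g)$. It can therefore be generated by fewer than $i$ vectors exactly when $\alpha_i$ divides $g$. The same holds for $\widehat A$.

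Take $g=\widehat\alpha_i$. Then

$$\operatorname{range}g(\widehat A)\cong\operatorname{range}g(A)\big/\big(\operatorname{range}g(A)\cap\mathcal Y\big)$$

is generated by $i-1$ vectors. The intersection is generated by $s$ vectors, because $\mathcal Y$ is and $\mathbb C[z]$ is a principal ideal domain. So $\operatorname{range}g(A)$ is generated by $i+s-1$ vectors, and $\alpha_{i+s}$ divides $g$. □

*Proof of Theorem 2.* If $b-Ax\in\mathcal G$ with $x\in\mathcal K_j(A;[b,U])$, then there is a polynomial $\varphi$ of degree at most $j$, with $\varphi(0)=1$, such that

$$\varphi(A)b\in\mathcal H:=\mathcal G+A\,\mathcal K_j(A;U).$$

By (3.1), one of two cases occurs.

Suppose $\dim\mathcal G<\sum_i(n_i-j)_+-sj$. Since $\dim\mathcal H\le\dim\mathcal G+sj$, Lemma 2 applies with $B=A$.

Suppose instead that $\dim\mathcal G<\sum_{i>s}(n_i-j)_+$. The image of $\mathcal H$ in $\mathbb C^N/\mathcal Y$ has dimension at most $\dim\mathcal G$. By Lemma 3, this is less than $\sum_i(\deg\widehat\alpha_i-j)_+$. So Lemma 2 applies with $B=\widehat A$, and the preimage in $\mathbb C^N$ of the resulting null set is a null set.

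For (a), Lemma 1 and (3.4) provide a $U$ for which every $b$ belongs to the set in the theorem with $\mathcal G=\mathcal G_j$. For (b), all vectors formed with $t$ products lie in $\mathcal K_{t+1}(A;[b,U])$. Take $\mathcal G=\{0\}$ and $j=d-1$. □

### 3.3. The shadow space

By (2.1), we want $\mathcal K_j(A^H;P)$ to meet $\operatorname{range}\Omega_j(A)^H$ in a large subspace for all $j$ at once. For this we need Krylov sequences of nearly equal lengths. The following lemma is a known fact about controllability indices (cf. [12]).

**Lemma 4** (balancing). *Let $\mathcal Z$ be invariant under $B$. Suppose it has a basis $\{B^tp_i: 1\le i\le s,\ 0\le t<\kappa_i\}$ with $p_i\in\mathcal Z$ and $\kappa_i\ge0$. Then it has a basis of this form in which any two $\kappa_i$ differ by at most one.*

*Proof.* Suppose $\kappa_a\ge\kappa_b+2$, and set $p_b'=p_b+\varepsilon B^{\kappa_a-\kappa_b-1}p_a$. Remove $B^{\kappa_a-1}p_a$ from the basis. The remaining vectors span a hyperplane of $\mathcal Z$.

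For $t<\kappa_b$, the vectors $B^tp_b'$ and $B^tp_b$ differ by a multiple of some $B^up_a$ with $u\le\kappa_a-2$. So replacing $p_b$ by $p_b'$ leaves the hyperplane unchanged. The vector

$$B^{\kappa_b}p_b'=B^{\kappa_b}p_b+\varepsilon B^{\kappa_a-1}p_a\in\mathcal Z$$

lies outside the hyperplane for all but one $\varepsilon$. Adding it gives a basis with lengths $\kappa_a-1$ and $\kappa_b+1$. This decreases $\sum_i\kappa_i^2$, so the process ends. □

*Proof of Theorem 1.* The invariant factors divide one another, so we can list the roots of $\alpha_1$, with multiplicity, as $\mu_1,\dots,\mu_{n_1}$ in such a way that

$$\alpha_i(z)=\prod_{t\le n_i}(z-\mu_t)\qquad\text{for every } i.$$

Put $\omega_t=1/\mu_t$ for $t\le n_1$, and let the later $\omega_t$ be arbitrary nonzero numbers.

Decompose $\mathbb C^N$ into cyclic subspaces of $A^H$, with generators $y_i$ whose minimal polynomials are the complex conjugates of the $\alpha_i$. Set $y_i=0$ if $n_i=0$, and define $e_{i,t}=\Omega_t(A)^Hy_i$. Then $e_{i,t}=0$ for $t\ge n_i$, and the vectors $e_{i,t}$ with $0\le t<n_i$ form a basis of $\mathbb C^N$. The cyclic subspace generated by $e_{i,j}$ is spanned by the $e_{i,t}$ with $t\ge j$. Consequently,

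$$\operatorname{range}\Omega_j(A)^H=\operatorname{span}\{e_{i,t}: t\ge j\},\qquad \operatorname{rank}\Omega_j(A)=\sum_i(n_i-j)_+ .$$

Let $\mathcal X_j=\operatorname{span}\{e_{i,t}: i\le s,\ t\ge j\}$, and let $\xi_j=\sum_{i\le s}(n_i-j)_+$ be its dimension. Then (3.1) reads

$$\delta_j=\operatorname{rank}\Omega_j(A)-\min\{sj,\xi_j\}. \tag{3.5}$$

Let $q\ge0$ be the largest integer with $\xi_q\ge sq$. Since $\xi_{q+1}\le\max\{\xi_{q+1},sq\}\le\xi_q$, we can add some of the vectors $e_{i,q}$, $i\le s$, to $\mathcal X_{q+1}$ to obtain a space $\mathcal Z$ with

$$\mathcal X_{q+1}\subset\mathcal Z\subset\mathcal X_q,\qquad sq\le\dim\mathcal Z=\max\{\xi_{q+1},sq\}<s(q+1).$$

This space is a direct sum of $s$ cyclic subspaces of $A^H$, some possibly zero, each generated by $e_{i,q}$ or $e_{i,q+1}$. Lemma 4 with $B=A^H$ gives generators $p_1,\dots,p_s\in\mathcal Z$ with all $\kappa_i\in\{q,q+1\}$. If $q\ge1$, they are linearly independent, and we put $P=[p_1,\dots,p_s]$. If $q=0$, we take any $P$ of rank $s$ whose range contains $\mathcal Z$.

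For $j\le q$, the space $\mathcal K_j(A^H;P)$ has dimension $sj$ and lies in $\mathcal Z\subset\mathcal X_j$. For $j>q$, it contains $\mathcal Z\supset\mathcal X_j$. In both cases it meets $\operatorname{range}\Omega_j(A)^H$ in at least $\min\{sj,\xi_j\}$ dimensions. By (2.1) and (3.5), $\dim\mathcal G_j\le\delta_j$, and Theorem 2(a) gives equality.

Choose $U$ by Lemma 1 with $h=d$. Then $\mathcal G_j=\operatorname{range}\Omega_j(F)$ for $j\le d$, and both sides vanish for $j\ge d$. This proves (a), and (b) follows from (3.4).

For (c), nestedness was shown in section 2, and $\mathcal G_p+\mathcal Q\subset\mathcal M_p$ follows from the definition by induction. Since $F=A$ on $\mathcal S$ and $(I-\omega_jF)\mathcal G_{j-1}=\mathcal G_j$, a further induction gives

$$\mathcal M_j\subset\mathcal G_j+\mathcal K_j(F;\mathcal Q)\quad(j\le p),\qquad
\mathcal M_j\subset\mathcal G_j+\prod_{t=p+1}^{j}(I-\omega_tF)\,\mathcal K_p(F;\mathcal Q)\quad(j>p).$$

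Counting dimensions completes the proof. □

## 4. Computing the recycling data

The proof of Theorem 1 uses a full cyclic decomposition. For a nonderogatory matrix, data that attain the optimal termination count can be computed with $O(N)$ products and $O(Ns)$ storage. We combine Wiedemann's computation of the minimal polynomial [18] with a block form of Ackermann's pole placement formula [1].

**Proposition 1.** *Let $A$ be nonsingular and nonderogatory, with characteristic polynomial $\chi$. Let $v$ and $y_0$ be cyclic vectors of $A$ and $A^H$, respectively, and let $d=\lceil N/(s+1)\rceil$. Assume exact arithmetic, including the extraction of $d$ roots of $\chi$. Then fewer than $5N$ products with $A$ or $A^H$ and $O(Ns)$ storage suffice to compute $U,P$ with at most $s$ columns, and $\omega_1,\dots,\omega_d$, such that (3.3) gives $x_d=A^{-1}b$ for every $b$.*

Almost every vector is cyclic for such a matrix, so $v$ can typically be the first right-hand side in (1.1).

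*Proof.* Put $w=Av$, which is again cyclic. For a rational function $R$, let $[R]$ denote the coefficient of $z^{-1}$ in its expansion at infinity. We have $y_0^H(zI-A)^{-1}w=\eta(z)/\chi(z)$, and this fraction is in lowest terms because both vectors are cyclic. The Berlekamp–Massey algorithm [5] recovers $\chi$ and $\eta$ from the numbers $y_0^HA^iw$, $0\le i<2N$. Let $\zeta$ be the inverse of $\eta$ modulo $\chi$, and set $y^H=y_0^H\zeta(A)$. Then, for every polynomial $f$,

$$y^Hf(A)w=[f\zeta\eta/\chi]=[f/\chi]. \tag{4.1}$$

Let $\sigma=\lceil N/d\rceil-1$, so that $1\le\sigma\le s$ and $1\le N-\sigma d\le d$. Choose a monic divisor $\theta$ of $\chi$ of degree $d$, and let the $\omega_j$ be the reciprocals of its roots. Choose a monic divisor $g$ of $\theta$ of degree $N-\sigma d$, and put $\psi=\chi/g$. Let $\psi_i$ be the quotient of $\psi$ on division by $z^{id}$. Define $U$, $Y$, $P$, each with $\sigma$ columns, by

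$$u_i=A^{(i-1)d}g(A)v,\qquad y_i^H=y^H\psi_i(A),\qquad P^H=Y^H\theta(A).$$

Write $L=AU$, so that $F=A-LP^H$. We must show that $\theta(F)=0$.

For $0\le m<\sigma d$ we have $z^m\psi_i/\psi=z^{m-id}+O(z^{-2})$. By (4.1), $y_i^HA^mg(A)w$ is therefore $1$ if $m=id-1$ and $0$ otherwise. That is,

$$Y^HA^aL=0\quad(0\le a\le d-2),\qquad Y^HA^{d-1}L=I. \tag{4.2}$$

It follows that $Y^HF^a=Y^HA^a$ for $a<d$ and $Y^HF^d=Y^HA^d-P^H$. Hence $Y^H\theta(F)=0$.

Now let $x\in\operatorname{range}\theta(F)$. For $a<d$ we have $Y^HA^ax=Y^HF^ax=0$, since $F^a$ commutes with $\theta(F)$. Moreover,

$$x\in\operatorname{range}\theta(A)+\mathcal K_d(A;L)=\mathcal K_d(A;L),$$

because $\operatorname{range}\theta(A)\subset\operatorname{range}g(A)=\mathcal K_d(A;L)$. By (4.2), the block matrix $(Y^HA^{a+a'}L)_{0\le a,a'<d}$ is antitriangular with identity blocks on the antidiagonal. It is thus nonsingular, and $x=0$.

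It remains to count products. The moments take $2N$, the vector $y$ at most $N-1$, and $U$ takes $N-d$. The rows of $P^H$ are intermediate results of one Horner evaluation of $y^H\theta(A)\psi_1(A)$, which takes $\sigma d<N$. The polynomial computations need $O(N)$ storage. □

*Example* 4.1. Let $A=\operatorname{diag}(1,2,3,4)$ and $s=1$. For this $s$, the bound in [9, Lemma 2] recycles no dimensions. Take

$$U=(0,0,\tfrac13,\tfrac14)^T,\qquad P=(0,0,-2,6)^T,\qquad \omega_1=1,\quad\omega_2=\tfrac12 .$$

Then

$$F=\begin{bmatrix}1&0\\0&2\end{bmatrix}\oplus\begin{bmatrix}5&-6\\2&-2\end{bmatrix},\qquad (F-I)(F-2I)=0,$$

and every system is solved with one product. The extra dimension at each level comes from moving eigenvalues onto ones that $A$ already has.

*Example* 4.2. For $A=\operatorname{tridiag}(2,3,1)$ with $N=100$ and $s=4$, the best guarantee in [9, Example 4.1] is 35 products. SRIDR generically takes 25 cycles of one product each. The matrix is nonderogatory, so Theorem 1 gives 19 products for every right-hand side. By Theorem 2(b), 18 products are insufficient for almost every right-hand side.

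*Example* 4.3. Let $A=A_0\oplus A_0$ with $A_0$ nonderogatory, and let $s\ge2$. A generic right-hand side has grade $N/2$, and the Krylov spaces of two such vectors together span $\mathbb C^N$. The termination bound of [9, section 4] then exceeds $N/2$. Formula (3.2) gives $d=\lceil N/(s+2)\rceil$.

## 5. Low-rank changes of the matrix

Neuenhofen and Greif ask for an extension to changing matrices [9, section 6]. For changes of low rank, we place the range of the change in $\mathcal Q$. The bound of Theorem 1(c) then yields an optimal termination count. Put

$$\gamma_k=\min_{j\ge0}\{\delta_j+(k+1)j\}.$$

Note that $\gamma_k\le(k+1)d$.

**Theorem 3** (changing matrices). *Let $T=I-UP^H$, with $U$ and $P$ from Theorem 1, and let $k\ge0$.*

(a) *If $\operatorname{rank}E\le k$ and $A+E$ is nonsingular, then full GMRES applied to $(A+E)Ty=b$ terminates within $\gamma_k$ steps, for every $b$.*

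(b) *For every nonsingular $\widetilde T$ with $\operatorname{rank}(\widetilde T-I)\le s$, there are such an $E$ and a vector $b$ for which full GMRES applied to $(A+E)\widetilde Ty=b$ needs at least $\gamma_k$ steps.*

*Proof.* For a nonsingular matrix, GMRES terminates exactly at the grade of the right-hand side [11].

(a) Since $\Omega_d(F)=0$ and $\Omega_d(0)=1$, both $F=AT$ and $T$ are nonsingular. Let $\mathcal Q=\operatorname{span}\{b\}+\operatorname{range}E$. Division by $\Omega_j$ with remainder shows that

$$\mathcal G_j+\mathcal K_j(F;\mathcal Q)=\operatorname{range}\Omega_j(F)+\mathcal K_N(F;\mathcal Q).$$

This space contains $\mathcal Q$ and is invariant under $F$. It is therefore invariant under $(A+E)T=F+ET$. Its dimension is at most $\delta_j+(k+1)j$, which bounds the grade of $b$.

(b) Write $\widetilde T=I-\widetilde U\widetilde P^H$, and let $\widetilde F=A\widetilde T$ have invariant factors $\widetilde\alpha_i$ of degrees $\widetilde n_i$. Put $j=\widetilde n_{k+1}$ and $D=\widetilde n_1+\dots+\widetilde n_{k+1}$. Run (3.3) for $j$ steps with $\widetilde U$, $\widetilde P$, and the reciprocals of the roots of $\widetilde\alpha_{k+1}$. By (3.4), the residual of every $b$ lies in $\operatorname{range}\widetilde\alpha_{k+1}(\widetilde F)$, which has dimension $D-(k+1)j$. Theorem 2 gives $D-(k+1)j\ge\delta_j$, so $D\ge\gamma_k$.

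Now put $\widetilde F$ in rational canonical form, with upper Hessenberg companion blocks. Join the first $k+1$ blocks, or all blocks if there are fewer, by placing ones in the subdiagonal positions between them. This is a change $\widetilde E$ of rank at most $k$. The new matrix is block triangular with the same diagonal blocks, so it is nonsingular. Its leading block of order $D$ is unreduced Hessenberg, so the first basis vector has grade $D$. Take this vector as $b$, and take $E=\widetilde E\widetilde T^{-1}$. □

## 6. Concluding remarks

For every nonsingular matrix, the numbers (3.1) are the smallest dimensions to which $s$ recycled vectors can confine the residuals of all right-hand sides within the search spaces $\mathcal K_j(A;[b,U])$. One sequence of IDR spaces attains all of them, and one short recurrence follows that sequence. For nonderogatory matrices the gain in termination count is asymptotically a factor $(s+1)^2/s^2$ over the $\mathcal M$stab bound and $(s+1)/s$ over SRIDR. Theorem 2 shows that nothing more is available in this class.

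Our results concern exact termination. They do not bound intermediate residual norms or rounding errors, and we do not claim that the computation in Proposition 1 is numerically stable. Two questions remain open: how much of the extra reduction survives when eigenvalues are known only approximately, and whether the data for derogatory matrices can also be computed with $O(N)$ products and $O(Ns)$ storage.
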